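# Warm Starts Do Not Lower the Asymptotic Matrix–Vector Cost of Accurate Singular Value Thresholding under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singular value thresholding (SVT) is usually applied to a sequence of nearby matrices, so one expects the previous matrix to be a valuable warm start or preconditioner. We study this for $m\times n$ matrices $Y=Y_0+\varepsilon G/\sqrt n$. Here $m/n\to\gamma\ge1$, $\varepsilon>0$ is fixed, $G$ is standard Gaussian, and $Y_0$ is any bounded matrix with a limiting singular value distribution. An algorithm knows $Y_0$ completely and pays only for products of $Y$ or $Y^T$ with vectors. We prove that the optimal cost of SVT with Frobenius error $o(\sqrt n)$, over all adaptive randomized algorithms, is $(\alpha^*+o(1))n$ products. The constant $\alpha^*$ comes from a constrained energy problem. It is attained either by Lanczos bidiagonalization from an arbitrary vector or by reading all $n$ columns, and neither method uses $Y_0$. We also justify a stopping rule for the Krylov dimension. For square Gaussian matrices, reading all columns is asymptotically optimal once the output rank exceeds $(1/2-1/\pi)n$.

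## 1 Introduction

Let $Y=U\,\mathrm{diag}(s_1,\dots,s_n)V^T\in\mathbb R^{m\times n}$, $m\ge n$, be a singular value decomposition (SVD). The singular value thresholding (SVT) of $Y$ at level $\tau>0$ is

$$\mathcal D_\tau(Y)=U\,\mathrm{diag}\big((s_1-\tau)_+,\dots,(s_n-\tau)_+\big)V^T. \tag{1}$$

This is the proximal map of the nuclear norm. Algorithms for matrix completion and robust principal component analysis evaluate it at every iteration [6, 15]. Three approaches are common.

- Dense methods work with the entire matrix. They include the full SVD and the Newton iteration of Cai and Osher [7].
- Krylov methods compute a bidiagonalization $Y\approx SBT^T$ and return $S\mathcal D_\tau(B)T^T$. They are very efficient at low rank, but are reported to lose to dense methods at ranks of about $0.1n$ to $0.25n$ [7, 15]. The choice of the Krylov dimension is left open in [7].
- Warm-started methods exploit the previous iterate $Y_0$. Its singular vectors can start a block iteration [16], and its shifted inverses can precondition a Jacobi–Davidson iteration [22].

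The third approach uses far more information than the second. We ask whether that information can remove the inefficiency of Krylov methods at large rank, which is what motivated [7].

We consider the model

$$Y=Y_0+\varepsilon G/\sqrt n,\qquad n\to\infty,\qquad m/n\to\gamma\in[1,\infty). \tag{2}$$

The entries of $G$ are independent standard normal variables, and $\varepsilon,\tau>0$ are fixed. The matrices $Y_0$ are deterministic, have bounded 2-norms, and have a limiting singular value distribution. Their singular vectors are arbitrary. By [10], the measures $\frac1n\sum_j(\delta_{s_j}+\delta_{-s_j})$ of $Y$ converge in probability to a measure $\sigma$ of mass $2$. It has a bounded density (Lemma 3).

An *algorithm* may depend on $Y_0$ in any way, use randomness, and perform unlimited exact computation. It learns about $Y$ through adaptively chosen products $Yv$ and $Y^Tu$, each of which costs one unit. Thus every preconditioner built from $Y_0$ is free.

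To describe the optimal cost, write $U^\mu(z)=\int\log|z-x|\,d\mu(x)$ and $I(\mu)=\int U^\mu d\mu$. For $0<t<1$, let $\mu_t^*$ maximize $I$ among measures $0\le\mu\le\sigma$ of mass $t$. By [11, 17] (see also [14]), it is the unique such measure for which, with some constant $C_t$,

$$u_t:=U^{\mu_t^*}-C_t\ge0\ \text{ on }\mathbb C,\qquad u_t=0\ \text{ on }\operatorname{supp}(\sigma-\mu_t^*). \tag{3}$$

Put $J=\{x\in\mathbb R:|x|>\tau\}$ and

$$\alpha^*=\inf\big(\{t\in(0,1):\mu^*_t=\sigma\text{ on }J\}\cup\{1\}\big). \tag{4}$$

Our main result, Theorem 2, says that $\alpha^*$ is a sharp threshold in model (2). For $\alpha<\alpha^*$, every algorithm with $\alpha n$ products has Frobenius error of order at least $\sqrt n$. For $\alpha^*<\alpha<1$, Lanczos bidiagonalization with $\alpha n$ products has error $o(\sqrt n)$, from any starting vector. Of course, $n$ products reveal all of $Y$. Hence knowing $Y_0$ saves nothing, to leading order, when the normalized error must tend to zero. The result is informative when $\sigma(J)>0$, that is, when the output rank is proportional to $n$.

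The closest earlier work is that of Kuijlaars [14]. Under conditions on the eigenvalue spacings and the starting vector, he identified the constrained equilibrium measure as the limiting distribution of Lanczos Ritz values. Beckermann, Güttel and Vandebril [4] treated rational Krylov methods. Our upper bound is a version of Kuijlaars's theorem. The new part is that the same measure limits *every* algorithm.

Lower bounds against all adaptive algorithms are known for principal components, low-rank approximation and linear systems [2, 3, 8, 9, 21, 23]. They determine worst-case costs up to constant or logarithmic factors. They use rotationally invariant inputs, about whose singular vectors the algorithm initially knows nothing. A warm start destroys that invariance. From this literature we borrow Gaussian conditioning and, from [21], the idea of measuring progress by a determinant.

The proof has three steps.

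1. We define a volume associated with the queries and bound its change under one product.
2. We deduce how fast the queries can accumulate an almost invariant subspace.
3. We show by potential theory that the spectral measure of this subspace is dominated by $\mu^*_t$.

Section 2 carries out these steps and gives a stopping rule. Section 3 evaluates $\alpha^*$ for the square Gaussian test matrices of [7]. Section 4 discusses the scope of the result.

## 2 Bounds and Algorithms

We first pass to a symmetric problem in Section 2.1. We treat one product in Section 2.2 and proportionally many products in Section 2.3, and return to SVT in Section 2.4.

Throughout, model (2) is assumed, $\alpha\in(0,1)$ is fixed, and the algorithm uses $q=\lfloor\alpha n\rfloor$ products. "With high probability" means with probability tending to one, uniformly over algorithms. Error terms $o(1)$ as $n\to\infty$ are uniform over algorithms and steps.

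### 2.1 Symmetric reformulation of $\mathcal D_\tau(Y)$

Define the dilation of $Y$ and the scalar thresholding function by

$$A=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad f(x)=\operatorname{sign}(x)(|x|-\tau)_+.$$

Then $f(A)$ is the dilation of $\mathcal D_\tau(Y)$. The eigenvalue counting measure of $A$, divided by $n$, tends to $\sigma+(\gamma-1)\delta_0$.

A query is a vector $v_k$ in one of the two summands of $\mathbb R^m\oplus\mathbb R^n$, and its answer is $Av_k$. We may assume that the queries are orthonormal. Let $\mathcal V_k$ be the span of the first $k$ queries and $P_k$ its orthogonal projector. Split $\Pi_k=I-P_k=\Pi_k^1+\Pi_k^2$ according to the two summands. Let $\mathcal F_k$ be generated by the random seed and the first $k$ answers.

Given $\mathcal F_k$, the block $\Pi^1_kG\Pi_k^2$ is standard Gaussian between the corresponding subspaces, and the rest of $G$ is known. This follows by induction, because each query reveals one row or column of that block in a known orthonormal basis. In particular, let $v$ be an $\mathcal F_k$-measurable unit vector in the range of $\Pi_k^i$, and let $j=3-i$. Then

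$$A=A^0+\varepsilon(\xi v^T+v\xi^T), \tag{5}$$

where, given $\mathcal F_k$, the vector $\xi\sim N(0,\Pi_k^j/n)$ is independent of $A^0$, and $A^0v$ is known.

For a matrix $M$ of bounded norm that is independent of $\xi$, the Hanson–Wright inequality [19] gives

$$\big|\xi^TM\xi-n^{-1}\operatorname{Tr}(\Pi_k^jM)\big|\le n^{-1/4} \tag{6}$$

except with probability $O(e^{-c\sqrt n})$. Shifting a centered Gaussian cannot increase the probability of a symmetric convex set [1]. So, if $M\succeq0$ and $y$ is also independent of $\xi$, then with the same failure probability

$$(y+\varepsilon\xi)^TM(y+\varepsilon\xi)\ge\varepsilon^2\big(n^{-1}\operatorname{Tr}(\Pi_k^jM)-n^{-1/4}\big). \tag{7}$$

Set $R=\sup_n\|Y_0\|_2+\varepsilon(\sqrt\gamma+2)$. With high probability $\|A\|_2\le R$, and $\varepsilon\|\xi\|\le R$ in every instance of (5). Let $W$ be the dilation of the algorithm's output after projection onto the 2-norm ball of radius $R$. When $\|A\|_2\le R$, this projection does not increase the Frobenius error.

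**Lemma 1** *Let $\beta=\varepsilon\sqrt{(1-\alpha)/2}$, and fix $z$ with $\operatorname{Im}z>0$. Write $g_k^i=n^{-1}\operatorname{Tr}(\Pi_k^i(A-z)^{-1})$. With high probability:*

*(a) $\operatorname{dist}(Av_k,\ \mathcal V_k+A\mathcal V_{k-1})\ge\beta$ for $1\le k\le q$;*

*(b) $\gamma\operatorname{Im}g_k^i\ge\varepsilon^2|g_k^i|^2\operatorname{Im}g_k^{3-i}-o(1)$ for $0\le k\le q$ and $i=1,2$;*

*(c) $\|AW-W^2-\tau|W|\,\|_F\ge\beta\|\Pi_qW\|_F-o(\sqrt n)$.*

*Proof.* (a) The space $\mathcal V_k+A\mathcal V_{k-1}$ is $\mathcal F_{k-1}$-measurable. Its part in the summand opposite to $v_k$ has dimension at most $k-1$ and contains all previous queries in that summand. Apply (5) at time $k-1$ with $v=v_k$, and use (7) with $M$ the projector onto the orthogonal complement of this space. The trace in (7) is at least $n-k+1\ge(1-\alpha)n$.

(b) Let $v$ run through an $\mathcal F_k$-measurable orthonormal basis of the range of $\Pi_k^i$. Put $r_v=v^T(A-z)^{-1}v$, and let $A^{(v)}$ be the compression of $A$ to $v^\perp$. The Schur complement formula gives

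$$-1/r_v=z+(Av)^T(A^{(v)}-z)^{-1}(Av).$$

The matrix $A^{(v)}$ does not involve $\xi$. Its resolvent differs from that of $A$ by a matrix of bounded rank and norm. Taking imaginary parts and using (7), we get

$$\operatorname{Im}r_v\ge|r_v|^2\big(\varepsilon^2\operatorname{Im}g_k^{3-i}-o(1)\big).$$

Sum over the at most $m$ vectors $v$ and apply the Cauchy–Schwarz inequality.

(c) Given $\mathcal F_q$, the matrix on the left is a known matrix plus $\varepsilon ZW$, where $Z$ is the dilation of $\Pi_q^1G\Pi^2_q/\sqrt n$. Conditionally, $\mathbb EZ=0$ and $\mathbb EZ^2\succeq(1-\alpha)\Pi_q$. Hence the mean square of the left side is at least $\beta^2\|\Pi_qW\|_F^2$. The left side is an $O(n^{-1/2})$-Lipschitz function of the Gaussian block, so Gaussian concentration proves the claim. □

### 2.2 Estimate for one product

Let $\varphi$ be a polynomial that is small on part of the spectrum. If $\mathcal V_k$ contains many eigenvectors from that part, then $\varphi(A)$ shrinks volumes in $\mathcal V_k$. We want to limit the shrinkage caused by one query.

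The difficulty is that $\mathcal V_k$ has proportional dimension, so combinations of old queries can cancel the new noise $\xi$ on a whole spectral interval. We therefore also penalize vectors that do not lie at the end of a long Krylov chain in $\mathcal V_k$.

Fix $l\ge2$ and a real polynomial $\varphi$ of degree $d\ge2$ without real zeros. Put $\hat A=A+2RI$ and

$$L(x_1,\dots,x_l)=\big(\hat Ax_1-x_2,\ \dots,\ \hat Ax_{l-1}-x_l,\ \varphi(A)x_l\big).$$

When $\|A\|_2\le R$, both $L$ and $L^{-1}$ are bounded independently of $n$. Let $\Delta_k$ be the product of the singular values of $L$ restricted to $\mathcal V_k^l$, with $\Delta_0=1$.

Let $M_k$ be the last diagonal block of the projector onto $(L\mathcal V_k^l)^\perp$. For a real polynomial $a$, define $\omega_k^i(a)\ge0$ by

$$\omega_k^i(a)^2=\frac1n\operatorname{Tr}\big(\Pi_k^i\,a(A)M_k\,a(A)\big)=\frac1n\min_Z\big\|LZ+(0,\dots,0,a(A)\Pi_k^i)\big\|_F^2. \tag{8}$$

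The minimum is over block columns $Z=(Z_1,\dots,Z_l)$ with $Z_j=P_kZ_j$. Since $\Pi_k^i$ and $M_k$ decrease with $k$, so does $\omega_k^i(a)$.

**Lemma 2** *There is a constant $c_0=c_0(\varepsilon,\alpha,R)>0$ with the following property. For each $l$ and $\varphi$ there is a compact set $\mathcal A$ of polynomials of degree $d-1$, all with the same leading coefficient as $\varphi$, such that with high probability*

$$(\Delta_k/\Delta_{k-1})^2\ge\beta^{2(l-1)}\Big(c_0\min_{i\in\{1,2\},\,a\in\mathcal A}\omega_k^i(a)^2-o(1)\Big),\qquad1\le k\le q.$$

*Proof.* Write $v=v_k$. We pass from $\mathcal V_{k-1}^l$ to $\mathcal V_k^l$ by adjoining $v$ in positions $1,\dots,l$, in that order. The ratio $\Delta_k/\Delta_{k-1}$ is the product of the $l$ Gram–Schmidt distances of the images under $L$.

For $x\in\mathcal V_k^l$, put $c_j=v^Tx_j$. Lemma 1(a) gives

$$\|\hat Ax_j-x_{j+1}\|\ge\beta|c_j|,\qquad j<l. \tag{9}$$

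Thus each of the first $l-1$ distances is at least $\beta$. The last distance is the minimum of $\|Lx\|$ over $x\in\mathcal V_k^l$ with $c_l=1$. Let $x$ attain it. Comparison with $(0,\dots,0,v)$ shows that $\|x\|\le\|L^{-1}\|_2\|L\|_2$.

Use (5) at time $k-1$. Then $\xi\sim N(0,\Pi_k^i/n)$, where $i$ is the summand opposite to $v$, and so $\xi\perp\mathcal V_k$. The identity

$$A^r-(A^0)^r=\sum_{j<r}(A^0)^j(A-A^0)A^{r-1-j}$$

yields

$$\varphi(A)x_l=\varphi(A^0)x_l+\varepsilon\,a(A^0)\xi+\varepsilon\,b(A^0)v$$

with polynomials $a,b$ of degree at most $d-1$. They depend on $\xi$. However, the coefficient of degree $d-1$ in $a$ is exactly the leading coefficient of $\varphi$, because $c_l=1$. All coefficients of $a$ are bounded independently of $n$, and these bounds define $\mathcal A$.

Let $L^0$ be defined like $L$, with $A^0$ in place of $A$. Then

$$Lx=L^0x+\varepsilon\big(c_1\xi,\dots,c_{l-1}\xi,\ a(A^0)\xi+b(A^0)v\big).$$

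By (9), the terms $\varepsilon c_j\xi$ have total norm at most $(R/\beta)\|Lx\|$. Therefore

$$(1+R/\beta)\|Lx\|\ge\varepsilon\operatorname{dist}\big((0,\dots,0,a(A^0)\xi),\ \mathcal N\big),$$

where $\mathcal N$ is spanned by $L^0\mathcal V_k^l$ and the vectors $(0,\dots,0,(A^0)^jv)$, $j<d$.

Given $\mathcal F_{k-1}$, the space $\mathcal N$ is independent of $\xi$. The squared distance is a linear combination, with bounded coefficients determined by $a$, of $d^2$ quadratic forms in $\xi$ whose matrices depend on neither $a$ nor $\xi$. By (6), we may replace all these forms by their means, simultaneously for all $k$.

Finally, we replace $A^0$ by $A$, and the projector onto $\mathcal N^\perp$ by the projector onto $(L\mathcal V_k^l)^\perp$. Both changes have bounded rank and norm, so they change the means by $O(1/n)$. The squared distance is thus $\omega_k^i(a)^2+o(1)$, uniformly for $a\in\mathcal A$. Take $c_0=\varepsilon^2/(1+R/\beta)^2$. □

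### 2.3 Estimates for proportionally many products

By a diagonal argument, there are events $\mathcal G_n$ of high probability on which the norm bounds and spectral convergence above hold, together with Lemmas 1 and 2. They can be chosen to cover, for sufficiently large $n$, each $l$, each $z$ with rational coordinates, and each $\varphi$ with rational coefficients.

A *good sequence* is a sequence of dimensions tending to infinity, with an algorithm and an outcome in $\mathcal G_n$ for each. We fix one. The rest of this subsection is deterministic.

#### 2.3.1 The resolved subspace

It is convenient to take a limit in which almost invariant subspaces become invariant. Fix a free ultrafilter, and take all limits in $n$ along it. Consider sequences of square matrices of order $m+n$ with bounded 2-norms. Identify two sequences if their difference has Frobenius norm $o(\sqrt n)$ along the ultrafilter.

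The quotient $\mathcal M$ is a von Neumann algebra with the faithful normal finite trace $\operatorname{tr}=\lim n^{-1}\operatorname{Tr}$; see [5, Appendix A]. In particular, it contains the spectral and range projections of its elements, and the trace is continuous along monotone sequences of projections. We use the same construction for block matrices, and write $\|Z\|_{\rm tr}^2=\operatorname{tr}Z^*Z$. For positive invertible operators, $\log\det$ means $\operatorname{tr}\log$ [13]. It is monotone, and $\det(1+ZZ^*)=\det(1+Z^*Z)$.

For real $t\in[0,\alpha]$, let $P_t$, $\Pi_t$ and $\Pi_t^i$ now denote the elements given by step $\lfloor tn\rfloor$. Let $Q_t^{(l)}$ be the range projection of $\sum_{j<l}A^j\Pi_tA^j$, and put

$$Q_t=\sup_lQ_t^{(l)},\qquad E_t=1-Q_t,\qquad e_l(t)=\operatorname{tr}\big(Q_t-Q_t^{(l)}\big).$$

Then $e_l(t)\to0$ as $l\to\infty$. The projection $E_t$ is the largest projection below $P_t$ that commutes with $A$, and it increases with $t$. We call its range the *resolved subspace*. For Borel sets $\Omega\subset\mathbb R$, define

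$$\mu_t(\Omega)=\operatorname{tr}\big(E_t1_{\Omega\setminus\{0\}}(A)\big),\qquad\eta_t^i(\Omega)=\operatorname{tr}\big(\Pi_t^i1_\Omega(A)\big).$$

The measures $\mu_t$ increase with $t$, and $0=\mu_0\le\mu_t\le\sigma$.

**Lemma 3** *The measure $\sigma$ has a bounded density. Moreover, $\sigma-\mu_t$ is absolutely continuous with respect to each of $\eta_t^1$ and $\eta_t^2$.*

*Proof.* By Lemma 1(b) and continuity, the Stieltjes transforms $g^i$ of $\eta_t^i$ satisfy

$$\gamma\operatorname{Im}g^i\ge\varepsilon^2|g^i|^2\operatorname{Im}g^{3-i} \tag{10}$$

in the upper half-plane. At $t=0$ we have $\eta_0^1\ge\eta_0^2=\sigma/2$. Thus $|g^2|\le\sqrt\gamma/\varepsilon$, which proves the first claim.

For general $t$, both measures $\eta_t^i$ are nonzero. Their Stieltjes transforms therefore have finite nonzero boundary values almost everywhere. By (10), their densities vanish on the same set, up to a Lebesgue null set. Away from $0$ both measures are dominated by $\sigma$, so they have the same null sets there.

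If $\Omega\subset\mathbb R\setminus\{0\}$ is such a null set, then $1_\Omega(A)\Pi_t=0$. It follows that $1_\Omega(A)Q_t=0$, and hence $(\sigma-\mu_t)(\Omega)=0$. □

#### 2.3.2 Growth of the resolved subspace

Let $L'$ consist of the first $l-1$ block rows of $L$. It does not depend on $\varphi$. Put $F_t=I_l\otimes(P_t-E_t)$, and let $H_t$ be the compression of $L'^*L'$ to the range of $F_t$.

A vector in the kernel of $H_t$ has the form $(x,\hat Ax,\dots,\hat A^{l-1}x)$, with all components in the range of $P_t-E_t$. Then $x$ lies in the range of $Q_t-Q_t^{(l)}$. Since $x$ determines the vector,

$$\text{the kernel projection of }H_t\text{ has trace at most }e_l(t). \tag{11}$$

Let $p$ be a nonconstant polynomial with rational coefficients and no real zeros. We take $\varphi=p^K$ and define $\Lambda(t)=\lim n^{-1}\log\Delta_{\lfloor tn\rfloor}$.

**Lemma 4** *Let $b=\min(1,\min_{\mathbb R}|p|)$. As $K\to\infty$ with $p,l,t$ fixed,*

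$$e_l(t)\log b-o(1)\ \le\ \frac{\Lambda(t)}K-\operatorname{tr}\big(E_t\log|p(A)|\big)\ \le\ \operatorname{tr}\big(Q_t\log_+|p(A)|\big)+o(1).$$

*Proof.* For fixed $K$, the operators $L$ and $L^{-1}$ are bounded uniformly in $n$. Hence $2\Lambda(t)$ is the log determinant of the compression of $L^*L$ to $I_l\otimes P_t$. This compression splits into a part on $I_l\otimes E_t$ and a part on $F_t$.

If $A$ is replaced by a scalar $\lambda$, then $\det L=(\lambda+2R)^{l-1}p(\lambda)^K$. The first part therefore contributes $K\operatorname{tr}(E_t\log|p(A)|)+O(1)$ to $\Lambda(t)$.

For the second part, put $D=\operatorname{diag}(1,\dots,1,\max(1,\varphi^2)(A))$. Then $L^*L\preceq CD$, with $C$ independent of $K$. Since $D\succeq1$ and $F_t\preceq I_l\otimes Q_t$,

$$\log\det\big(1+F_t(D-1)F_t\big)=\log\det\big(1+(D-1)^{1/2}F_t(D-1)^{1/2}\big)\le2K\operatorname{tr}\big(Q_t\log_+|p(A)|\big).$$

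This proves the upper bound.

For the lower bound, we have $2L^*L\succeq L'^*L'+cb^{2K}$, with $c>0$ independent of $K$. On the spectrum of $H_t$, the functions $(2K)^{-1}\log(x+cb^{2K})$ converge boundedly to $1_{\{0\}}(x)\log b$. Dominated convergence and (11) finish the proof. □

Let $\mathcal K_t$ be the set of probability measures that have a bounded Lebesgue density and are absolutely continuous with respect to $\sigma-\mu_t$.

We will use a simple stability property. If $\kappa\in\mathcal K_t$ is restricted to a set of $\kappa$-measure tending to one and is then renormalized, its energy tends to $I(\kappa)$, uniformly over such sets. This holds because $\int|\log|x-y||\,d\kappa(y)$ is bounded on $[-R,R]$.

**Lemma 5** *Let $0\le s<t\le\alpha$. Let $p$ be as above, with leading coefficient $p_*$ and $|p(0)|\le1$. If $\kappa\in\mathcal K_t$ is carried by $\{|p|\le1\}$, then*

$$\int\log|p|\,d(\mu_t-\mu_s)+\int\log_+|p|\,d(\sigma-\mu_t)\ \ge\ (t-s)\big(\log|p_*|+I(\kappa)\deg p\big).$$

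*Proof.* Fix $l$ and $K$, and let $\omega=\lim\min_{i,a\in\mathcal A}\omega^i_{\lfloor tn\rfloor}(a)$. We first bound $\omega$ from below.

The minimizers $Z$ in (8) have bounded 2-norm, and $\mathcal A$ is compact. So there are $i$, $a\in\mathcal A$ and a block column $Z$ over $\mathcal M$, with $Z_j=P_tZ_j$, such that

$$\|L'Z\|_{\rm tr}\le\omega,\qquad\|\varphi(A)Z_l+a(A)\Pi_t^i\|_{\rm tr}\le\omega. \tag{12}$$

The projection $Q_t$ commutes with $A$ and dominates $\Pi_t^i$. Replacing each $Z_j$ by $Q_tZ_j$ thus preserves (12), and we may assume that $Z=F_tZ$.

By (11), we can choose $\zeta\in(0,1)$ such that the spectral projection $N$ of $H_t$ for $[0,\zeta^2]$ has trace at most $e_l(t)+1/l$. This choice does not depend on $K$. The first inequality in (12) gives $\|Z-NZ\|_{\rm tr}\le\omega/\zeta$. Let $N'\in\mathcal M$ be the range projection of $(NZ)^*$. Then $\operatorname{tr}N'\le\operatorname{tr}N$ and $\|Z_l(1-N')\|_{\rm tr}\le\omega/\zeta$.

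Take any $\omega'>\omega$, and put

$$\Omega=\{x\in\mathbb R:\ |p(x)|\le1,\ \ |a(x)|>2l\omega'/\zeta\}.$$

Since $|\varphi|\le1$ on $\Omega$, the second inequality in (12) gives

$$\|1_\Omega(A)\,a(A)\Pi_t^i(1-N')\|_{\rm tr}\le2\omega/\zeta.$$

Dividing by $a$ on $\Omega$, we obtain

$$\eta_t^i(\Omega)=\|1_\Omega(A)\Pi_t^i\|_{\rm tr}^2\le l^{-2}+\operatorname{tr}N'\le e_l(t)+2/l.$$

By Lemma 3, $\kappa(\Omega)\to0$ as $l\to\infty$, uniformly in $K$, $a$, $i$ and $\omega'$. Hence the lemniscate $\{|a|\le2l\omega'/\zeta\}$ carries a probability measure of energy at least $I(\kappa)-\vartheta_l$, where $\vartheta_l\to0$.

For a monic polynomial of degree $r$, the set where its modulus is at most $h$ has logarithmic capacity $h^{1/r}$ [18, Theorem 5.2.5]. Every probability measure on that set thus has energy at most $r^{-1}\log h$. Our polynomial $a$ has degree $K\deg p-1$ and leading coefficient $p_*^K$. Letting $\omega'\downarrow\omega$, we conclude that $\omega>0$ and

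$$\log\omega\ge K\log|p_*|+(K\deg p-1)\big(I(\kappa)-\vartheta_l\big)-\log(2l/\zeta). \tag{13}$$

Lemma 2 and the monotonicity of (8) give

$$\Lambda(t)-\Lambda(s)\ge(t-s)\big(\log\omega+(l-1)\log\beta+\tfrac12\log c_0\big).$$

Insert (13), and use Lemma 4 at $s$ and at $t$. Divide by $K$, let $K\to\infty$, and then let $l\to\infty$. The possible spectral atom at $0$ contributes a nonpositive term on the left, because $|p(0)|\le1$. Dropping that term gives the claim. □

#### 2.3.3 Comparison with the equilibrium measure

We need two facts about potentials. The first is the principle of domination [20, Theorem II.3.2], which in our sign convention reads as follows. Let $\nu_+\neq0$ and $\nu_-$ be finite positive measures of compact support. Suppose that $\nu_+$ has finite energy and mass at least that of $\nu_-$. If $U^{\nu_+}\ge U^{\nu_-}+C$ holds $\nu_+$-almost everywhere, then it holds on all of $\mathbb C$.

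The second fact concerns a measure $\mu$ on $[-R,R]$ with bounded density $\mu'$. For almost every $x$,

$$\frac{U^\mu(x+iy)-U^\mu(x)}{\pi y}=\frac1{2\pi y}\int\log\Big(1+\frac{y^2}{(x-w)^2}\Big)d\mu(w)\longrightarrow\mu'(x)\quad\text{as }y\downarrow0, \tag{14}$$

since the kernel is a positive, radially decreasing approximate identity.

**Theorem 1** *In model (2), with a budget $\alpha<1$, every good sequence satisfies $\mu_t\le\mu_t^*$ for $0<t\le\alpha$.*

*Proof.* Put $\Gamma(t)=\sup_{\kappa\in\mathcal K_t}I(\kappa)$. This function is finite and nonincreasing on $[0,\alpha]$.

*Step 1: one time interval.* Fix $s<t$. Let $\nu$ be a probability measure on $[-R,R]$, and let $c$ be the essential supremum of $U^\nu$ with respect to $\sigma-\mu_s$. Take $c'>c$ with $e^{c'}$ rational, and set

$$p_j(x)=e^{-2jc'}\prod_{r=1}^j\big((x-x_{j,r})^2+y_j^2\big).$$

Choose the rational points $x_{j,r}\in[-R,R]$ so that their empirical measures tend to $\nu$ and $x_{j,1}=0$. Choose rational $y_j\downarrow0$ so small that $|p_j(0)|\le1$. Then $(2j)^{-1}\log|p_j|\to U^\nu-c'$ in $L^1[-R,R]$.

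For $\kappa\in\mathcal K_t$, it follows that $\kappa\{|p_j|>1\}\to0$. Apply Lemma 5 to the normalized restriction of $\kappa$ to $\{|p_j|\le1\}$. Divide by $2j$, let $j\to\infty$, and take the supremum over $\kappa$. The $\log_+$ term vanishes in the limit, and we obtain

$$\int U^\nu d(\mu_t-\mu_s)+c'\big(t-s-(\mu_t-\mu_s)(\mathbb R)\big)\ge(t-s)\Gamma(t). \tag{15}$$

Letting $c'\to\infty$ shows that $(\mu_t-\mu_s)(\mathbb R)\le t-s$. So the convex set

$$\mathcal C=\{\theta\in\mathcal K_s:\ (t-s)\theta\ge\mu_t-\mu_s\}$$

is nonempty. Now let $c'\downarrow c$, and place the free mass of $\theta$ where $U^\nu$ is close to $c$. Then (15) gives $\sup_{\theta\in\mathcal C}\int U^\theta d\nu\ge\Gamma(t)$.

This integral is affine in each measure and weakly continuous in $\nu$, and $\nu$ ranges over a compact convex set. The minimax theorem [12] yields

$$\sup_{\theta\in\mathcal C}\ \min_{[-R,R]}U^\theta\ge\Gamma(t). \tag{16}$$

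*Step 2: summing over time.* Fix $t\in(0,\alpha]$, and divide $[0,t]$ into intervals of length $h<1/4$. Write $\Gamma_j=\Gamma(jh)$. By (16), there are $\theta_j\in\mathcal K_{(j-1)h}$ with

$$h\theta_j\ge\mu_{jh}-\mu_{(j-1)h},\qquad U^{\theta_j}\ge\Gamma_j-h\ \text{ on }[-R,R].$$

Let $\rho$ be $\sigma-\mu_t$ normalized to mass one, and put $x_j=\int U^{\theta_j}d\rho-(\Gamma_j-h)\ge0$. For $\lambda=\sqrt h$, the measure $(1-\lambda)\theta_j+\lambda\rho$ lies in $\mathcal K_{(j-1)h}$, so its energy is at most $\Gamma_{j-1}$. Expanding this energy and using $I(\theta_j)\ge\Gamma_j-h$, we get

$$\Gamma_{j-1}-\Gamma_j+h\ge2\lambda(1-\lambda)x_j-O(\lambda^2),$$

with a constant independent of $j$ and $h$. The differences of $\Gamma$ telescope, so $\sum_jhx_j=O(\sqrt h)$.

Let $h\to0$ along a subsequence for which $\sum_jh\theta_j$ converges weakly to a measure $\hat\mu$ and $\sum_jh(\Gamma_j-h)$ converges to a number $C$. Then $\hat\mu$ has mass $t$, and $\hat\mu\ge\mu_t$. Put $u=U^{\hat\mu}-C$.

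Upper semicontinuity of the logarithmic kernel gives $u\ge0$ on $[-R,R]$. The same then holds on $\mathbb C$, because projection onto this interval decreases the distance to each of its points. Since $U^\rho$ is continuous, we also have $\int u\,d\rho=0$. Thus

$$u\ge0\ \text{ on }\mathbb C,\qquad\sigma=\mu_t\le\hat\mu\ \text{ on }\{u>0\}. \tag{17}$$

*Step 3: comparison.* If $\hat\mu=\mu_t^*$, we are done. Otherwise, let $\nu_+-\nu_-$ be the Jordan decomposition of $\mu_t^*-\hat\mu$. The two parts have equal mass, and $\nu_+\le\sigma$ has finite energy. By (17), $\nu_+$ is carried by $\{u=0\}$, where $u_t\ge u$ by (3). The principle of domination gives $u_t\ge u$ on $\mathbb C$.

On $\{u_t>0\}$, we have $\mu_t^*=\sigma\ge\mu_t$. At a real point $x$ with $u_t(x)=0$, we also have $u(x)=0$. Therefore

$$U^{\mu_t}(x+iy)-U^{\mu_t}(x)\le u(x+iy)-u(x)\le u_t(x+iy)-u_t(x).$$

By (14), the density of $\mu_t$ is at most that of $\mu_t^*$ at almost every such point. □

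### 2.4 The cost of computing $\mathcal D_\tau(Y)$

Lanczos bidiagonalization from a unit vector $w\in\mathbb R^n$ is the Lanczos process for $A$ started at $(0,w)$. After $k$ products, let $S$ and $T$ have the left and right queries as their columns. The matrix $B=S^TYT$ is then known and bidiagonal. Put $X_k=S\mathcal D_\tau(B)T^T$, with $X_0=0$.

**Theorem 2** *Assume model (2), and let $\alpha^*$ be given by (4).*

- *If $0<\alpha<\alpha^*$, there is $\delta>0$, independent of $n$ and of the algorithm, such that every algorithm with at most $\alpha n$ products returns, with high probability, a matrix $X$ with*
$$\|X-\mathcal D_\tau(Y)\|_F>\delta\sqrt n.$$
- *For every $\alpha\in(0,1)$ and every unit vector $w$ chosen independently of $G$,*
$$\frac1n\|X_{\lfloor\alpha n\rfloor}-\mathcal D_\tau(Y)\|_F^2\longrightarrow\frac12\int(|x|-\tau)_+^2\,d(\sigma-\mu_\alpha^*)(x) \tag{18}$$
*in probability. The limit is zero if $\alpha>\alpha^*$.*

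*Proof.* We claim that, for some $\delta>0$, the first inequality holds on all of $\mathcal G_n$ for every algorithm and all large $n$. Otherwise, there is a good sequence with error $o(\sqrt n)$, and then $W=f(A)$ in $\mathcal M$.

The scalar identity $xf(x)=f(x)^2+\tau|f(x)|$ and Lemma 1(c) give $\Pi_\alpha f(A)=0$. Hence $1_J(A)\preceq P_\alpha$. Since $1_J(A)$ commutes with $A$, we get $1_J(A)\preceq E_\alpha$, so $\mu_\alpha=\sigma$ on $J$. Theorem 1 then forces $\mu_\alpha^*=\sigma$ on $J$. This contradicts $\alpha<\alpha^*$.

For the second statement, take any good sequence for the Lanczos process. By Lemma 1(a), the process does not break down. The matrices $\Pi_kAP_k$ have rank at most one, so $P_t$ commutes with $A$ in $\mathcal M$, and $E_t=P_t$.

By Lemma 1(a) again, the singular values of $A$ on $\mathcal V_k$ have product at least $\beta^k$. Each is at most $R$, so only $O(n/\log(1/\zeta))$ of them lie below a small $\zeta$. Therefore $P_t1_{\{0\}}(A)=0$, and $\mu_t$ has mass exactly $t$. Theorem 1 now gives

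$$\mu_t=\mu_t^*,\qquad0<t\le\alpha. \tag{19}$$

The dilation of $X_{\lfloor tn\rfloor}$ represents $f(P_tAP_t)=P_tf(A)$, and dilation doubles squared Frobenius norms. This gives (18) along every good sequence and every free ultrafilter, and hence in probability. Finally, (19) shows that $\mu_t^*$ increases with $t$. So the limit vanishes for $\alpha>\alpha^*$. □

One need not know $\sigma$ in order to choose the Krylov dimension. It is enough to stop when the approximation stagnates over a block of steps. In the following algorithm the bases are nested, so the test involves only the small matrices $\mathcal D_\tau(B)$.

> **Algorithm 1:** SVT with an adaptive Krylov dimension.
>
> **Input:** products with $Y$ and $Y^T$, the threshold $\tau$, a unit vector $w$, numbers $h,\mathrm{tol}>0$
>
> **Output:** an approximation of $\mathcal D_\tau(Y)$
>
> (1) Set $k_0=0$.
>
> (2) **for** $j=1,2,\dots$
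>
> (3) $\quad$ Continue the bidiagonalization from $w$ up to $k_j=\lfloor jhn\rfloor$ products.
>
> (4) $\quad$ **if** $\|X_{k_j}-X_{k_{j-1}}\|_F\le\mathrm{tol}\cdot\sqrt n$, **return** $X_{k_j}$.

**Theorem 3** *Assume model (2), let $w$ be independent of $G$, and fix $h>0$ with $\alpha^*+2h<1$. There is $\mathrm{tol}_0=\mathrm{tol}_0(\sigma,\tau,h)>0$ such that the following holds for every fixed $\mathrm{tol}\in(0,\mathrm{tol}_0)$. With high probability, Algorithm 1 stops after at most $(\alpha^*+2h)n$ products and has Frobenius error $o(\sqrt n)$.*

*Proof.* Set $\mu_0^*=0$. For $0\le s<t<1$, the proof of Theorem 2 gives

$$\frac1n\|X_{\lfloor tn\rfloor}-X_{\lfloor sn\rfloor}\|_F^2\longrightarrow\frac12\int f^2\,d(\mu_t^*-\mu_s^*) \tag{20}$$

in probability. We show that a zero limit in (20) implies $\mu_t^*=\sigma$ on $J$.

Put $\psi=u_t-u_s$, with $u_0=0$. The measure $\mu_t^*-\mu_s^*$ is dominated by $\sigma-\mu_s^*$, so $\psi=u_t\ge0$ on its support. The principle of domination, with $\nu_-=0$, gives $\psi\ge0$ on $\mathbb C$. Thus $\psi$ is a positive harmonic function in the upper half-plane. Harnack's inequality gives $\psi(x+iy)\ge y\,\psi(x+i)$ for $0<y\le1$.

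On the support of $\sigma-\mu_t^*$ we have $\psi(x)=0$. By (14), the density of $\mu_t^*-\mu_s^*$ is positive at almost every point of this support. Hence, if $\mu_t^*-\mu_s^*$ has no mass on $J$, neither has $\sigma-\mu_t^*$.

Let $j_*$ be the first index for which (20) has limit zero with $s=(j_*-1)h$ and $t=j_*h$. The limit is zero once $s>\alpha^*$, so $j_*h\le\alpha^*+2h$. Choose $\mathrm{tol}_0^2$ below the finitely many positive limits at earlier indices. With high probability the algorithm stops at $j_*$, and there the limit in (18) is zero. □

## 3 Gaussian Test Matrices

The first experiments of [7] use square Gaussian matrices. For these, the optimal cost has a closed form, even with an arbitrarily good warm start.

Fix any $\varepsilon\in(0,1)$. Let $Y_0$ be $n\times n$ with independent $N(0,(1-\varepsilon^2)/n)$ entries, independent of $G$, and give it to the algorithm. Almost surely it satisfies our assumptions. The matrix $Y$ has independent $N(0,1/n)$ entries, whatever the value of $\varepsilon$. The density of $\sigma$ is $\pi^{-1}\sqrt{(4-x^2)_+}$, and

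$$\frac{d(\sigma-\mu_t^*)}{dx}=\frac1\pi\sqrt{(4-2t-x^2)_+}. \tag{21}$$

Indeed, the measure $\mu_t^*$ defined by (21) has mass $t$ and lies between $0$ and $\sigma$. For $x>0$, its potential has derivative $\sqrt{(x^2-4+2t)_+}-\sqrt{(x^2-4)_+}$. This is nonnegative, and it vanishes on the support of (21). So (3) holds. Consequently,

$$\alpha^*=\min\{1,\ 2-\tau^2/2\},\qquad0<\tau\le2.$$

Write $\tau=2\cos(\phi/2)$, and let $r$ be the rank of $\mathcal D_\tau(Y)$. For $0\le\phi\le\pi/2$,

$$r/n\to(\phi-\sin\phi)/\pi,\qquad\alpha^*=1-\cos\phi.$$

Table 1 lists some values of these formulas.

**Table 1:** Optimal number of products, divided by $n$, for square Gaussian matrices.

| limiting rank $r/n$ | $0.01$ | $0.05$ | $0.10$ | $\ge1/2-1/\pi\approx0.182$ |
|---|---|---|---|---|
| $\alpha^*$ | $0.16$ | $0.46$ | $0.70$ | $1$ |

Above rank $(1/2-1/\pi)n$, an algorithm with vanishing normalized error needs asymptotically as many products as reading the whole matrix. The threshold used in [7] is $\tau=1/2$ in our scaling, which lies well inside this range. The constant $0.182$ is close to the empirical crossover of $0.2$ quoted there. That figure compares running times, however, so the agreement is only suggestive.

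## 4 Conclusion and Discussion

We determined the leading-order number of matrix–vector products needed for SVT with error $o(\sqrt n)$ in model (2). At any budget $\alpha n$ with $\alpha<1$, no algorithm resolves more of any spectral interval than Lanczos bidiagonalization does, even if it knows $Y_0$ exactly. Since $\|Y-Y_0\|_2\le\varepsilon(\sqrt\gamma+2)$ with high probability, the lower bound also applies to every method that must work throughout that ball around $Y_0$.

The order of limits matters. The perturbation size $\varepsilon$ may be arbitrarily small, but it is fixed before the accuracy is chosen. At moderate accuracy a warm start does help, since $\mathcal D_\tau(Y_0)$ already has error $O(\varepsilon\sqrt n)$. Our proof gives no explicit value of $\delta$, and finding the accuracy at which this advantage disappears is a natural next problem.

We have also assumed exact arithmetic and a dense Gaussian perturbation, and we have counted only products. Sparse perturbations, such as those in matrix completion, and sharp costs at ranks $o(n)$ are not covered.
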